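\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Step}{Step}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{An Accelerated Algorithm for the Petz-Augustin Capacity\\ of Every Order in $[0,1)$\\ with an Application to Positive Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Petz-Augustin capacities of orders $\alpha\in[0,1)$ determine the sphere-packing exponent of a classical-quantum channel.
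For a channel with $n$ inputs and $d$-dimensional outputs, we give a deterministic algorithm that finds this capacity to additive error $\eps$ in
$\tilde O(1/\sqrt{\eps(\alpha+\eps)})$ iterations.
The hidden factor is polylogarithmic in $nd/\eps$ and independent of $\alpha$, and an iteration takes $O(nd^2+d^3)$ time.
In comparison, the method of Chu, Tseng, and Li takes $\tilde O(1/\eps)$ iterations and requires $\alpha>1/2$.

At order zero, the problem is a packing semidefinite program.
Our algorithm solves every packing semidefinite program, together with its covering dual, to relative error $\eps$ in $\tilde O(1/\eps)$ iterations, with no dependence on the width.
To our knowledge, the best previous width-independent bound for parallel algorithms is $\tilde O(1/\eps^2)$, even for linear programs.
The main tool is a reference function built from the problem data.
It permits acceleration, and its proximal steps can be computed at a linear rate by a multiplicative iteration.
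\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_n$ belong to the set $\mathcal D_d$ of $d$-by-$d$ quantum states, and let $\Delta_n$ be the probability simplex.
The Petz-Augustin capacity of order $\alpha\in(0,1)$ is
\begin{equation}\label{def:Capacity}
C_\alpha\coloneqq\max_{w\in\Delta_n}\min_{Q\in\mathcal D_d}\sum_{j=1}^n w[j]\,\frac{\log\Tr[A_j^\alpha Q^{1-\alpha}]}{\alpha-1}.
\end{equation}
The inner minimizer is the Petz-Augustin mean.
In terms of the Schatten norms $\norm{\cdot}_p$, it is known that \cite{Mosonyi2017,Cheng2019}
\begin{equation}\label{def:Renyi}
C_\alpha=\max_{w\in\Delta_n}I_\alpha(w),\qquad
I_\alpha(w)\coloneqq\frac{1}{\alpha-1}\log\Bigl\lVert\sum_{j=1}^n w[j]A_j^\alpha\Bigr\rVert_{1/\alpha}.
\end{equation}
For $\alpha=0$ we take \eqref{def:Renyi} as the definition, with $A_j^0$ the projection onto the support of $A_j$.
By the Jensen and H\"older inequalities, the inner minimum in \eqref{def:Capacity} is at least $I_\alpha(w)$.
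Hence an $\eps$-optimal $w$ for \eqref{def:Renyi} is also $\eps$-optimal for \eqref{def:Capacity}.

\paragraph{Motivation.}
At coding rate $R$, the error exponent of the channel $j\mapsto A_j$ is bounded above by the sphere-packing exponent $\sup_{\alpha\in(0,1)}\frac{1-\alpha}{\alpha}(C_\alpha-R)$ \cite{Dalai2013,Cheng2019}.
Small orders govern this bound at low rates, and the bound is infinite for $R<C_0$.
Since $d$ is exponential in the number of qubits, one wants an iteration count that depends on $n$ and $d$ only through their logarithms.

Chu, Tseng, and Li \cite{Chu2025} obtained such a count, $\tilde O(1/\eps)$, for $\alpha\in(1/2,1)$.
They run mirror descent on $w$ and compute each gradient by a linearly convergent iteration for the Petz-Augustin mean.
They also show that this inner iteration can diverge when $\alpha\le1/2$.

Two questions remain: whether the rate can be accelerated, and what it costs to let $\alpha$ tend to zero.
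The second question matters outside information theory.
Computing $C_0$ amounts to solving a packing semidefinite program (SDP), or a packing linear program (LP) if the states commute.
Since the work of Luby and Nisan \cite{Luby1993}, the iteration count of width-independent parallel solvers for these programs has been reduced from $\tilde O(\eps^{-4})$ to $\tilde O(\eps^{-2})$.
Parallel first-order methods with rate $1/\eps$ have paid a polynomial in the width or in the dimension.

\paragraph{Our Contributions.}
\begin{itemize}
\item In Section \ref{sec:Capacity}, we compute $C_\alpha$ for every $\alpha\in[0,1)$ in
\[
O\left(\frac{\log^7(nd/\eps)}{\sqrt{\eps(\alpha+\eps)}}\right)
\]
iterations (Theorem \ref{thm:Capacity}).
For each fixed $\alpha>0$ this is $\tilde O(1/\sqrt\eps)$, and it is at most $\tilde O(1/\eps)$ uniformly in $\alpha$.
\item In Section \ref{sec:SDP}, we solve arbitrary packing and covering SDPs in $O(\eps^{-1}\log^6(nd/\eps))$ iterations (Theorem \ref{thm:SDP}).
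For packing and covering LPs with $N$ nonzero entries, this gives a deterministic algorithm with depth $\tilde O(1/\eps)$ and work $\tilde O(N/\eps)$.
\end{itemize}
As in \cite{Chu2025}, operations are counted in exact arithmetic.
We have not optimized the logarithmic factors, and we prove no lower bound.

\paragraph{Key Ideas.}
\begin{itemize}
\item An accelerated method maintains an averaged iterate $x$ and a mirror iterate $z$.
It needs the curvature of the objective at $x$ to be dominated by the curvature of the reference function at $z$.
For the entropy, this fails when $z$ overloads some output direction.
We add a penalty on the load to the reference function and call the result a \emph{guard}.
\item A guard turns each proximal step into a packing problem of its own.
We therefore apply the guard to $z^{1+1/\Lambda}$ instead of $z$, where $\Lambda$ is logarithmic.
The proximal problem then resembles the one defining the Petz-Augustin mean, and a multiplicative iteration solves it to high accuracy in polylogarithmically many steps.
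\item For $\alpha\le1/2$, large gradient entries are damped by a logarithm, as in \eqref{def:Capacity}.
The damped gradient is Lipschitz in the square root of the output state.
This estimate replaces operator monotonicity, which is lost when $\alpha<1/2$.
\end{itemize}

\section{Related Work}
\subsection{Petz-Augustin Capacity}
For commuting states, the problem goes back to Arimoto \cite{Arimoto1976}.
In the quantum case, the closest works are \cite{Chu2025} and its sequel \cite{Chu2026}.
The sequel also applies the universal fast gradient method to $\Tr[(\sum_jw[j]A_j^\alpha)^{1/\alpha}]$, and Lai and Cheng \cite{Lai2026} study mirror descent for the form \eqref{def:Renyi}.
The minimum of this trace is $\exp(-(1/\alpha-1)C_\alpha)$.
Converting an additive guarantee for the trace into one for the capacity therefore costs a power of $e^{C_\alpha}$, and $e^{C_\alpha}$ can be as large as $\min\{n,d\}$.
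Our bound has no such factor.

\subsection{Positive Linear and Semidefinite Programs}
For LPs, Allen-Zhu and Orecchia \cite{AZO2015} reduced the parallel iteration count of \cite{Luby1993} to $\tilde O(\eps^{-3})$, and Mahoney et al.\ \cite{Mahoney2016} reduced it to $\tilde O(\eps^{-2})$.
Work $\tilde O(N/\eps)$ is attained by randomized coordinate methods \cite{AZO2019}, which are sequential.

For SDPs, Jain and Yao \cite{Jain2011} gave the first width-independent parallel solver, and Allen-Zhu, Lee, and Orecchia \cite{ALO2016} obtained $\tilde O(\eps^{-3})$ iterations.
Jambulapati, Li, and Tian \cite{JLT2020} solve Schatten-$p$ packing in $\tilde O(p/\eps)$ iterations for odd integers $p$, which gives $\tilde O(\eps^{-2})$ at $p\approx\log(d)/\eps$.
Our bound for that problem is $\tilde O(\sqrt{p/\eps})$.

\subsection{Techniques}
Our outer loop is the accelerated dual averaging scheme of Nesterov \cite{Nesterov2005} and Tseng \cite{Tseng2008}.
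The use of a data-dependent reference function with iteratively computed proximal steps follows Sherman \cite{Sherman2017}.
His approach gives width-dependent $1/\eps$ rates for positive LPs \cite{Boob2019} and for games over spectrahedra \cite{JT2023}.

Our inner iteration is of the same type as Arimoto's algorithm and proportional response in Fisher markets \cite{Zhang2011,Cheung2018}.
The link between such markets and Augustin means is from \cite{Chu2025}.
Truncation of large gradients appears in \cite{AZO2015}, and logarithmic rescaling of constraints appears in \cite{Polyak1992}.

\section{Preliminaries}
\subsection{Notations}
We write $v[j]$ for the $j^{\text{th}}$ coordinate of $v$ and $\one$ for the all-ones vector.
Products, quotients, powers, logarithms, and inequalities of vectors are coordinate-wise.
Inequalities between Hermitian matrices refer to the positive semi-definite order.
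We use
\[
B_F(x\Vert y)\coloneqq F(x)-F(y)-\inner{\nabla F(y)}{x-y},\qquad
\KL(a\Vert b)\coloneqq\inner{a}{\log(a/b)}-\inner{\one}{a-b}\ge0.
\]

Throughout, $\eps\in(0,1/2]$, and $M_1,\dots,M_n$ are nonzero positive semi-definite $d$-by-$d$ matrices.
Put
\[
S(x)\coloneqq\sum_{j=1}^nx[j]M_j,\qquad P_k(x)\coloneqq\frac1k\Tr[S(x)^k].
\]
After restricting to a subspace, $S(\one)>0$.
An \emph{iteration} computes $S(x)$, one power of it, and the $n$ traces $\Tr[M_jS(x)^{s}]$.
It takes $O(nd^2+d^3)$ time.
All our iteration counts include the inner loops.

\subsection{Functions of Bounded Degree}
\begin{definition}
A convex, twice continuously differentiable function $h$ on a box in $\mathbb R^n_{++}$ has \emph{degree at most} $K\ge1$ if $\nabla h(v)>0$ and $\nabla^2h(v)\le(K-1)\Diag(\nabla h(v)/v)$ on the box.
\end{definition}
The Hessian condition says that $y\mapsto h(y^{1/K})$ is concave.
Hence, for $v,v'$ in the box,
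\begin{equation}\label{ineq:Major}
h(v')\le h(v)+\frac1K\inner{v\nabla h(v)}{(v'/v)^K-\one}.
\end{equation}

The next lemma transfers scalar inequalities to two matrices that need not commute.
\begin{lemma}\label{lemma:TwoBases}
Let $v>0$, $\omega\in\mathbb R^n$, $V=S(v)$, and $\Omega=S(\omega)$, and let $U$ be positive definite.
Let $\chi,\psi_1,\psi_2$ be nonnegative functions on $(0,\infty)$, with $\psi_2$ non-decreasing.
Suppose that $t\chi(s)\le\psi_1(s)+\psi_2(t)$ for all eigenvalues $s$ of $U$ and $t$ of $V$.
Then
\[
\Tr[\chi(U)\Omega^2]\le\sum_{j=1}^n\frac{\omega[j]^2}{v[j]}\Tr\bigl[M_j(\psi_1(U)+\psi_2(V))\bigr].
\]
\end{lemma}
\begin{proof}
The block matrix $\left[\begin{smallmatrix}V&\Omega\\ \Omega&S(\omega^2/v)\end{smallmatrix}\right]$ is a sum of positive semi-definite matrices.
Its Schur complement gives $S(\omega^2/v)\ge\Omega V^{-1}\Omega$.
Since $(\psi_2(t)-\psi_2(t'))(1/t-1/t')\le0$, expanding in an eigenbasis of $V$ gives
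\[
\Tr[\psi_2(V)\Omega V^{-1}\Omega]\ge\Tr[\Omega\,\psi_2(V)V^{-1}\Omega].
\]
Let $(s_a,e_a)$ and $(t_b,f_b)$ be the eigenpairs of $U$ and $V$.
The right-hand side of the claim is therefore at least
$\sum_{a,b}t_b^{-1}(\psi_1(s_a)+\psi_2(t_b))\,|e_a^*\Omega f_b|^2$.
The left-hand side equals $\sum_{a,b}\chi(s_a)|e_a^*\Omega f_b|^2$.
\end{proof}

\begin{lemma}\label{lemma:Degree}
Let $k\ge2$, and let $v,\omega,V,\Omega$ be as above. Then
\[
\inner{\omega}{\nabla^2P_k(v)\omega}\le2(k-1)\Tr[V^{k-2}\Omega^2]\le2(k-1)\inner{\omega^2/v}{\nabla P_k(v)}.
\]
In particular, $P_k$ has degree at most $2k$.
\end{lemma}
\begin{proof}
In an eigenbasis of $V$, the left-hand side is $\sum_{a,b}|\Omega_{ab}|^2(t_a^{k-1}-t_b^{k-1})/(t_a-t_b)$ \cite[Chapter V]{Bhatia1997}.
Each divided difference is at most $(k-1)(t_a^{k-2}+t_b^{k-2})$, which gives the first inequality.
The second is Lemma \ref{lemma:TwoBases} with $U=V$ and $ts^{k-2}\le\frac{k-2}{k-1}s^{k-1}+\frac1{k-1}t^{k-1}$.
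\end{proof}

\section{Connection with Schatten-Norm Packing}
\subsection{Problem Formulation}
For $p\in(1,\infty)$, let $q=p/(p-1)$ and $\lambda_p\coloneqq\min_{w\in\Delta_n}\norm{S(w)}_p$.
If $M_j=A_j^\alpha$ and $p=1/\alpha$, then $\lambda_p^{-q}=e^{C_\alpha}$.
For $x\ge0$, define
\[
F(x)\coloneqq q\bigl(P_p(x)-\inner{\one}{x}\bigr),\qquad
G(x)[j]\coloneqq\Tr[M_jS(x)^{p-1}],\qquad
\beta(x)\coloneqq\Tr[S(x)^p].
\]
The function $F$ is convex, $\nabla F=q(G-\one)$, and
\begin{equation}\label{eq:Tangent}
F(x)=\inner{\nabla F(y)}{x}-\beta(y)+B_F(x\Vert y).
\end{equation}
For $w\in\Delta_n$, a one-variable minimization gives
\begin{equation}\label{eq:Ray}
\min_{\tau\ge0}F(\tau w)=-\norm{S(w)}_p^{-q},
\end{equation}
attained at $\tau=\norm{S(w)}_p^{-q}$.
So a minimizer $x_\star$ of $F$ on $\mathbb R^n_+$ satisfies $-F(x_\star)=\inner{\one}{x_\star}=\lambda_p^{-q}$.

We call an instance \emph{normalized} with parameter $W\ge1$ if
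\begin{equation}\label{def:Normal}
1/4\le\lambda_p^{-q}\le1/2\qquad\text{and}\qquad\norm{M_j}_p^q\le W\quad\text{for all }j.
\end{equation}
Set
\[
\sigma\coloneqq\Bigl(\frac{\eps}{100ndW}\Bigr)^2,\qquad\Lambda\coloneqq\log(1/\sigma)>10,\qquad\mathcal Z\coloneqq[\sigma,1]^n,
\]
and let $x_\circ$ minimize $F$ on $\mathcal Z$.

\begin{lemma}\label{lemma:Basic}
A normalized instance has the following properties.
\begin{enumerate}
\item[(a)] $\inner{\one}{x}\le\norm{S(x)}_p$ for all $x\ge0$.
\item[(b)] If $F(x)\le0$, then $\norm{S(x)}_p\le p^{1/(p-1)}\le e$ and $\inner{\one}{x}\le p^{1/(p-1)}/2$.
\item[(c)] $F(\sigma\one)\le0$ and $F(x_\circ)\le F(x_\star)+\eps/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\lambda_p\inner{\one}{x}\le\norm{S(x)}_p$ and $\lambda_p\ge1$, which gives (a).
If $F(x)\le0$, then also $\norm{S(x)}_p^p\le p\inner{\one}{x}$.
Combining the two inequalities gives (b).

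For (c), let $u=\one/(nW)$.
Then $\beta(u)\le1/W=\inner{\one}{u}$, so $F(u)\le0$.
Put $s=\sigma nW\le\eps/100$.
Since $F(0)=0$, convexity gives $F(\sigma\one)=F(su)\le0$.
The point $(1-s)x_\star+su$ lies in $\mathcal Z$, and its value is at most $(1-s)F(x_\star)\le F(x_\star)+s$.
\end{proof}

\subsection{Challenges in Accelerating the Algorithm of \cite{Chu2025}}
\begin{itemize}
\item The smoothness constant of $F$ in the $\ell_1$-norm grows polynomially with $W$.
For capacities, $W$ is of order $e^{C_\alpha}$.
\item The analysis in \cite{Chu2025} avoids $W$ by using relative smoothness.
That property alone does not allow acceleration in general \cite{Dragomir2022}.
\item For $p>2$, the map $S\mapsto S^{p-1}$ is not operator monotone.
A small multiplicative change in $x$ can then change an entry of $G(x)$ by a large factor.
\end{itemize}

\section{Computing the Petz-Augustin Capacity}\label{sec:Capacity}
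\subsection{Iteration Rule}\label{subsec:Rule}
Fix a normalized instance with $1<p\le\Lambda/\eps$.

\paragraph{Inner iteration.}
Let $h$ have degree at most $K$ on a compact box in $\mathbb R^n_{++}$.
Let $c\in\mathbb R^n_+$ and $\gamma\in[0,1)$.
Both of our subproblems have the form
\begin{equation}\label{def:Inner}
\min_v\ \Phi(v),\qquad\Phi(v)\coloneqq h(v)-\inner{c}{(v^\gamma-\one)/\gamma},
\end{equation}
where $v$ ranges over the box and $(v^\gamma-\one)/\gamma$ means $\log v$ if $\gamma=0$.
We solve them by
\begin{equation}\label{alg:Inner}
v^+=\mathrm{clip}\Bigl(v\bigl(cv^{\gamma-1}/\nabla h(v)\bigr)^{1/(K-\gamma)}\Bigr),
\end{equation}
where $\mathrm{clip}$ is the coordinate-wise projection onto the box.
For $M_j=A_j^\alpha$, $h=P_{1/\alpha}$, $c=w$, and $\gamma=0$, the stationarity condition of \eqref{def:Inner} is the fixed-point equation of \cite{Chu2025} for the Petz-Augustin mean $Q=S(v)^{1/\alpha}$.

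\paragraph{Outer iteration.}
A \emph{run} uses a guard $h\ge0$, a loss vector $\ell\le\nabla F$, a map $\Step$, and parameters $\theta,\mu,T$.
These are specified below.
Put
\[
\eta\coloneqq\theta\eps/200,\qquad r(z)\coloneqq h\bigl(z^{1+1/\Lambda}\bigr).
\]
Let $\Prox(g)$ return a point of $\mathcal Z$ that minimizes $\inner{g}{z}+\mu r(z)$ up to additive error $\eta$.
\begin{itemize}
\item Given $x_0\in\mathcal Z$, let $g_0=0$ and $z_0=\Prox(g_0)$.
\item For $t=0,\dots,T-1$, compute
\begin{equation}\label{alg:Outer}
\begin{aligned}
y_t&=\Step(x_t,z_t),&g_{t+1}&=(1-\theta)g_t+\theta\ell(y_t),\\
z_{t+1}&=\Prox(g_{t+1}),\qquad&x_{t+1}&=\Step(x_t,z_{t+1}).
\end{aligned}
\end{equation}
\end{itemize}

\paragraph{The case $p\ge2$.}
Let $k=\min\{p,\Lambda\}$, and choose
\begin{gather*}
h(v)=\inner{\one}{v}+6^{1-k}P_k(v),\qquad\ell(y)=2q\log\frac{\one+G(y)}{2},\\
\mu=\frac{\eps}{100},\qquad\theta=\frac1{140}\sqrt{\frac{\mu}{p\Lambda}},\qquad T=\Bigl\lceil\frac1\theta\log\frac{100}\eps\Bigr\rceil.
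\end{gather*}
The map $\Step(x,z)$ returns $y=(1-\theta)x+\theta u$, where $u>0$ satisfies
\begin{equation}\label{def:Residual}
R(z,u,y)\coloneqq q\KL\bigl(2z\,\Vert\,u(\one+G(y))\bigr)\le\eta.
\end{equation}
We perform one run, starting from $x_0=\sigma\one$.

\paragraph{The case $p<2$.}
Let $k=1$, and choose
\begin{gather*}
h(v)=\inner{\one}{v}+\theta^{-2}B_F(x_0+\theta v\Vert x_0),\qquad\ell=\nabla F,\qquad\Step(x,z)=(1-\theta)x+\theta z,\\
\theta=10^{-4}\sqrt\eps/\Lambda^3,\qquad\mu=660\Lambda^2\theta^2,\qquad T=\lceil2/\theta\rceil.
\end{gather*}
We perform $\lceil\log_2(20/\eps)\rceil$ runs.
The first starts from $\sigma\one$, and each later run starts from the last iterate of the run before it.

\medskip
In both cases the guard has degree at most $2k$, by Lemmas \ref{lemma:Degree} and \ref{lemma:SmallP}.
The output is $w=x_T/\inner{\one}{x_T}$, taken from the last run.

\subsection{Convergence Analysis}
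\begin{theorem}\label{thm:Capacity}
For every $\alpha\in[0,1)$ and all $A_1,\dots,A_n\in\mathcal D_d$, a deterministic algorithm finds $w\in\Delta_n$ with $I_\alpha(w)\ge C_\alpha-\eps$.
After an initialization in $O(nd^3)$ time, it uses
\[
O\left(\frac{\log^7(nd/\eps)}{\sqrt{\eps(\alpha+\eps)}}\right)
\]
iterations. The implied constant is universal.
\end{theorem}

We deduce this from a statement about arbitrary positive semi-definite matrices.
\begin{theorem}\label{thm:Packing}
For a normalized instance with $1<p\le\Lambda/\eps$, the output $w$ of Section \ref{subsec:Rule} satisfies $q\log(\norm{S(w)}_p/\lambda_p)\le\eps$.
The number of iterations is $O(\Lambda^{9/2}\sqrt{p/\eps})$ if $p\ge2$, and $O(\Lambda^6/\sqrt\eps)$ if $p<2$.
\end{theorem}

\paragraph{Roadmap.}
The proofs are completed in Section \ref{subsec:Main}, after three steps.
\begin{itemize}
\item The inner iteration converges at a rate that depends only on $K$ and $\gamma$ (Section \ref{subsec:Inner}).
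\item The guard defines a local norm in which $r$ is strongly convex and the loss is Lipschitz, with no factor of $W$ (Section \ref{subsec:Geometry}).
\item These estimates give a one-step inequality, and hence a contracting potential for the outer iteration (Section \ref{subsec:Outer}).
\end{itemize}
The arguments specific to $p<2$ are in Appendix \ref{sec:SmallP}.

\subsubsection{Linear Convergence of the Inner Iteration}\label{subsec:Inner}
\begin{lemma}\label{lemma:Inner}
Let $v_\star$ solve \eqref{def:Inner}, let $m=cv_\star^\gamma$, and define
\[
E(v)\coloneqq h(v)-h(v_\star)-\inner{m}{\log(v/v_\star)}.
\]
Then $\Phi(v)-\Phi(v_\star)\le E(v)$, and the update \eqref{alg:Inner} satisfies $E(v^+)\le\frac{K-1}{K-\gamma}E(v)$.
\end{lemma}
\begin{proof}
The first claim follows from $(t^\gamma-1)/\gamma\ge\log t$.
For the second, put
\[
b=v\nabla h(v),\qquad b^+=(v^+/v)^Kb,\qquad\rho=v_\star\nabla h(v),\qquad m^+=c\,(v^+)^\gamma,
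\]
and let $\pi_j(t)=t-m[j]\log t$.
Inequality \eqref{ineq:Major} and the convexity of $h$ give, respectively,
\[
K\bigl(E(v^+)-E(v)\bigr)\le\sum_j\bigl(\pi_j(b^+[j])-\pi_j(b[j])\bigr),\qquad
E(v)\le\sum_j\bigl(\pi_j(b[j])-\pi_j(\rho[j])\bigr).
\]

We claim that $b^+[j]$ lies between $m^+[j]$ and $\rho[j]$.
If coordinate $j$ is not clipped, then $b^+[j]=m^+[j]$.
If it is clipped at the lower end, then $b^+[j]\ge m^+[j]$.
In that case $v^+[j]\le\min\{v[j],v_\star[j]\}$ as well, so $b^+[j]\le v^+[j]\nabla h(v)[j]\le\rho[j]$.
At the upper end, all these inequalities are reversed.

The function $\pi_j$ is convex and is minimized at $m[j]$, so the claim gives
\[
\pi_j(b^+[j])-\pi_j(\rho[j])\le\pi_j(m^+[j])-\pi_j(m[j]).
\]
This also holds when $c[j]=0$, with $\pi_j(t)=t$.
Let $\xi=v^+/v_\star$. Adding the two bounds on $E$, we obtain
\[
KE(v^+)-(K-1)E(v)\le\inner{m}{\xi^\gamma-\one-\gamma\log\xi}\le\gamma\inner{m}{\xi-\one-\log\xi}.
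\]
By convexity and the optimality of $v_\star$,
\[
h(v^+)-h(v_\star)\ge\inner{\nabla h(v_\star)}{v^+-v_\star}\ge\inner{m}{\xi-\one}.
\]
Hence $KE(v^+)-(K-1)E(v)\le\gamma E(v^+)$.
\end{proof}

\begin{lemma}\label{lemma:Prox}
If $g\ge-3\Lambda\one$, then $\Prox(g)$ can be computed in $O(k\Lambda^2)$ iterations.
\end{lemma}
\begin{proof}
Substitute $v=z^{1+1/\Lambda}\in[\sigma/e,1]^n$.
Run \eqref{alg:Inner} from $v_0=(\sigma/e)\one$ with
\[
K=2k,\qquad\gamma=\Lambda/(\Lambda+1),\qquad c=\gamma\max\{-g,0\}/\mu.
\]
Coordinates with $g[j]\ge0$ stay at the lower end.
Since $h$ is increasing, they are also at the lower end in the minimizers of $\Phi$ and of the proximal objective.
On this face of the box, the proximal objective equals $\mu\Phi$ plus a constant.
Finally, $h(v_0)\le h(v_\star)$ gives $\mu E(v_0)\le3n\Lambda(\Lambda+1)$, and $\log(1/\eta)=O(\Lambda)$.
Now apply Lemma \ref{lemma:Inner}.
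\end{proof}

\subsubsection{Geometry of the Guard}\label{subsec:Geometry}
Define
\[
\norm{\omega}_v^2\coloneqq\inner{\omega^2/v}{\nabla h(v)},\qquad
J(z,z')\coloneqq\frac{r(z)+r(z')}2-r\Bigl(\frac{z+z'}2\Bigr).
\]
\begin{lemma}\label{lemma:Strong}
Let $z,z'\in\mathcal Z$, $\bar z=(z+z')/2$, and $\bar v=\bar z^{1+1/\Lambda}$.
Then $\norm{z'-z}_{\bar v}^2\le60\Lambda J(z,z')$.
\end{lemma}
\begin{proof}
Let $\delta=1/\Lambda$ and $a=(z'-z)/(2\bar z)\in[-1,1]^n$.
By the convexity of $h$,
\[
J(z,z')\ge\inner{\bar v\nabla h(\bar v)}{\frac{(\one+a)^{1+\delta}+(\one-a)^{1+\delta}}2-\one}\ge\frac\delta2\inner{\bar v\nabla h(\bar v)}{a^2}.
\]
The second inequality holds because the even binomial coefficients of exponent $1+\delta$ are nonnegative.
It remains to note that $\bar va^2=\bar z^{2\delta}(z'-z)^2/(4\bar v)$, that $\bar z^{\delta}\ge\one/e$, and that $8e^2<60$.
\end{proof}

\begin{lemma}\label{lemma:Load}
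Let $p\ge2$.
\begin{enumerate}
\item[(a)] If $z\in\mathcal Z$ and $\norm{S(z)}_p\le2$, then $r(z)\le5$. In particular, $r(\sigma\one)\le r(x_\circ)\le5$.
\item[(b)] If $p>\Lambda$, then every $z_t$ satisfies $\lVert S(z_t^{1+1/\Lambda})\rVert_\infty\le6e<17$ and $\norm{S(z_t)}_\infty\le45$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $d^{1/k-1/p}\le e$, so $\norm{S(z)}_k\le6$.
Thus $r(z)\le h(z)\le2+6/k\le5$.
This applies to $x_\circ$ by Lemma \ref{lemma:Basic}.

For (b), we have $\ell\ge-3\cdot\one$, and hence $g_t\ge-3\cdot\one$.
Comparing $z_t$ with $\sigma\one$ in the definition of $\Prox$ gives $\mu r(z_t)\le5\mu+3n+\eta\le4n$.
Let $V=S(z_t^{1+1/\Lambda})$.
Since $k=\Lambda$, we get $(\norm V_\infty/6)^\Lambda\le\Lambda\cdot100n/\eps\le e^\Lambda$.
The last bound follows from $z_t\le ez_t^{1+1/\Lambda}$.
\end{proof}

\begin{lemma}[Lipschitz Property]\label{lemma:Lipschitz}
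Let $p\ge2$ and $v>0$. If $p>\Lambda$, assume that $\norm{S(v)}_\infty\le17$.
Then, for all $y,y'>0$ and $\omega\in\mathbb R^n$,
\[
\inner{\omega}{\ell(y')-\ell(y)}\le24q\norm\omega_v\,\bigl\lVert S(y')^{p/2}-S(y)^{p/2}\bigr\rVert_2.
\]
\end{lemma}
\begin{proof}
Let $X$ move at constant velocity $\dot X$ from $S(y)^{p/2}$ to $S(y')^{p/2}$ in unit time.
Put $U=X^{2/p}$, $Y=U^{p-1}=X^{2-2/p}$, and $G_j=\Tr[M_jY]$.
The derivative of $\sum_j2\omega[j]\log((1+G_j)/2)$ along this path is $\Tr[\Omega\dot Y]$, where
\[
\Omega=S(\tilde\omega),\qquad\tilde\omega[j]=\frac{2\omega[j]}{1+G_j}.
\]
In an eigenbasis of $X$ with eigenvalues $\xi_a$, the divided difference formula gives
$|\dot Y_{ab}|\le2\max\{\xi_a,\xi_b\}^{1-2/p}|\dot X_{ab}|$.
Since $X^{2-4/p}=U^{p-2}$, the Cauchy-Schwarz inequality yields
\[
\Tr[\Omega\dot Y]^2\le8\Tr[U^{p-2}\Omega^2]\,\lVert\dot X\rVert_2^2.
\]

For every $s>0$ and every eigenvalue $t$ of $S(v)$, we claim that
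\[
ts^{p-2}\le17\bigl(s^{p-1}+(t/6)^{k-1}\bigr).
\]
This is clear if $t\le17s$.
Otherwise $s<t/17$, and either $k=p$ or $s<1$.
In both cases $s^{p-2}\le s^{k-2}\le(t/6)^{k-2}$, which proves the claim.

Since $\nabla h(v)[j]=1+\Tr[M_j(S(v)/6)^{k-1}]$, Lemma \ref{lemma:TwoBases} now gives
\[
\Tr[U^{p-2}\Omega^2]\le17\sum_j\frac{\omega[j]^2}{v[j]}\cdot\frac{4\,(G_j+\nabla h(v)[j]-1)}{(1+G_j)^2}\le68\norm\omega_v^2.
\]
Integrate along the path and use $8\cdot68<24^2$.
\end{proof}

The bound on the load also makes the implicit map $\Step$ cheap, even when $p$ is large.
\begin{lemma}\label{lemma:Step}
Let $p\ge2$, let $F(x)\le1$, and let $z$ be one of the $z_t$.
Then $\Step(x,z)$ can be computed in $O(\Lambda^2)$ iterations.
\end{lemma}
\begin{proof}
Write $y=(1-\theta)x+\theta u$ and $\hat h(u)=\inner\one u+\theta^{-1}P_p(y)$.
Then $\nabla\hat h(u)=\one+G(y)$ and $\nabla^2\hat h(u)=\theta\nabla^2P_p(y)$.
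We first show that $\hat h$ has degree at most $K=3\Lambda$ on $0<u\le2z$.

If $p\le\Lambda$, this follows from Lemma \ref{lemma:Degree} and $y\ge\theta u$.
If $p>\Lambda$, every eigenvalue $t$ of $S(u)$ is at most $90$ by Lemma \ref{lemma:Load}.
Hence $ts^{p-2}\le90(es^{p-1}+e^{2-\Lambda})$ for all $s>0$.
Moreover, $e^{2-\Lambda}\Tr[M_j]\le e^2\sigma dW\le1$.
Lemmas \ref{lemma:Degree} and \ref{lemma:TwoBases} then give
\[
\nabla^2\hat h(u)\le180e\,\theta p\Diag(\nabla\hat h(u)/u).
\]
This suffices, because $p\le\Lambda/\eps$ implies $\theta p\le1/1400$.

Run \eqref{alg:Inner} for $\hat h$, $c=2z$, and $\gamma=0$, starting from $u_0=\sigma\one$.
Each update is a weighted geometric mean of $u$ and $2z/(\one+G(y))$, and $G(y)$ is bounded for $u\le2z$.
So no clipping occurs in a box with upper corner $2z$ and a sufficiently small lower corner.
By \eqref{ineq:Major}, an update decreases $\Phi$ by at least $\KL(2z\Vert u\nabla\hat h(u))/K$.
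Therefore $R(z,u,y)\le qKE(u)$.

It remains to bound $E(u_0)\le\hat h(u_0)+2n\log(2/\sigma)$.
The assumption $F(x)\le1$ and Lemma \ref{lemma:Basic}(a) give $\beta(x)\le p(1+\beta(x)^{1/p})$, so $\beta(x)\le4p^2$.
Since $\norm{S(u_0)}_p\le\sigma nW\le1/p$, we have $\beta(y)\le4ep^2$ at $u=u_0$.
Thus $qKE(u_0)/\eta\le e^{O(\Lambda)}$, and Lemma \ref{lemma:Inner} completes the proof.
\end{proof}

\subsubsection{Progress of the Outer Iteration}\label{subsec:Outer}
\begin{lemma}[One-Step Inequality]\label{lemma:OneStep}
Every step of \eqref{alg:Outer} satisfies
\[
F(x_{t+1})\le(1-\theta)F(x_t)+\theta\bigl(\inner{\ell(y_t)}{z_{t+1}}-\beta(y_t)\bigr)+\mu J(z_t,z_{t+1})+2\eta.
\]
\end{lemma}
\begin{proof}[Proof for $p\ge2$]
Write $x,y,z$ for $x_t,y_t,z_t$, and $x',z'$ for $x_{t+1},z_{t+1}$.
Let $y=(1-\theta)x+\theta u$ and $x'=(1-\theta)x+\theta u'$.
Expanding \eqref{def:Residual} gives, for any point $a>0$,
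\[
R(z,u,a)=\inner{\nabla F(a)}{u}-\inner{\ell(a)}{z}+2q\KL(z\Vert u).
\]
The bounds $R(z',u',x')\le\eta$ and $R(z,u,y)-R(z,u,x')\le\eta$ therefore imply
\[
\inner{\nabla F(x')}{u'}\le\inner{\ell(x')}{z'}+\eta,\qquad
\inner{\ell(x')-\ell(y)}{z}\le\inner{\nabla F(x')-\nabla F(y)}{u}+\eta.
\]
Let $D=\inner{\ell(x')-\ell(y)}{z'-z}$.
Using these two bounds and \eqref{eq:Tangent},
\begin{align*}
F(x')&=\inner{\nabla F(x')}{(1-\theta)x+\theta u'}-\beta(x')\\
&\le\inner{\nabla F(x')}{y}-\beta(x')-\theta\inner{\nabla F(y)}{u}+\theta\inner{\ell(y)}{z'}+\theta D+2\eta\\
&=F(y)-B_F(y\Vert x')-\theta\inner{\nabla F(y)}{u}+\theta\inner{\ell(y)}{z'}+\theta D+2\eta.
\end{align*}
Again by \eqref{eq:Tangent},
\[
F(y)-\theta\inner{\nabla F(y)}{u}=(1-\theta)\inner{\nabla F(y)}{x}-\beta(y)\le(1-\theta)F(x)-\theta\beta(y).
\]
It remains to prove that $\theta D-B_F(y\Vert x')\le\mu J(z,z')$.

Let $(a_i,e_i)$ and $(b_j,f_j)$ be the eigenpairs of $X=S(y)^{p/2}$ and $X'=S(x')^{p/2}$.
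Then
\[
B_F(y\Vert x')=q\sum_{i,j}|e_i^*f_j|^2\Bigl(\frac{a_i^2}p+\frac{b_j^2}q-a_i^{2/p}b_j^{2/q}\Bigr)\ge\frac qp\norm{X-X'}_2^2,
\]
because $a^{2/p}b^{2/q}\le\frac2pab+(1-\frac2p)b^2$ by the weighted AM-GM inequality.

Let $\bar v$ be as in Lemma \ref{lemma:Strong}.
Since $\bar v\le(z^{1+1/\Lambda}+z'^{\,1+1/\Lambda})/2$, Lemma \ref{lemma:Load} allows us to apply Lemma \ref{lemma:Lipschitz} at $\bar v$.
Maximizing over the value of $\norm{X-X'}_2$ and using $q\le2$, we obtain
\[
\theta D-B_F(y\Vert x')\le144\,qp\,\theta^2\norm{z'-z}_{\bar v}^2\le17280\,p\Lambda\theta^2J(z,z')\le\mu J(z,z').\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:Potential}
Let $\beta_0=0$ and $\beta_{t+1}=(1-\theta)\beta_t+\theta\beta(y_t)$.
For all $t\le T$ and $z\in\mathcal Z$,
\begin{align}
F(x_t)&\le(1-\theta)^tF(x_0)+\inner{g_t}{z}-\beta_t+\mu r(z)+\eps/50,\label{ineq:Dual}\\
F(x_t)-F(z)&\le(1-\theta)^t\bigl(F(x_0)-F(z)\bigr)+\mu r(z)+\eps/50.\label{ineq:Primal}
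\end{align}
\end{lemma}
\begin{proof}
Let $\psi_t(z)=\inner{g_t}z+\mu r(z)$, and let $\psi_t^\star$ be its minimum on $\mathcal Z$.
We have $\psi_t(z_t)\le\psi_t^\star+\eta$.
Evaluating $\psi_t$ at the midpoint of $z_t$ and $z_{t+1}$ therefore gives
\[
\psi_t(z_{t+1})\ge\psi_t^\star-\eta+2\mu J(z_t,z_{t+1}).
\]
Since $r\ge0$ and $\theta\le1/2$, it follows that
\[
\psi_{t+1}^\star\ge\psi_{t+1}(z_{t+1})-\eta\ge(1-\theta)\psi_t^\star+\theta\inner{\ell(y_t)}{z_{t+1}}+\mu J(z_t,z_{t+1})-2\eta.
\]
By Lemma \ref{lemma:OneStep}, the potential $\Psi_t=F(x_t)+\beta_t-\psi_t^\star$ satisfies $\Psi_{t+1}\le(1-\theta)\Psi_t+4\eta$.
Also $\Psi_0\le F(x_0)$ and $4\eta/\theta=\eps/50$.
This proves \eqref{ineq:Dual}.

Since $\ell\le\nabla F$, identity \eqref{eq:Tangent} gives $\inner{g_t}z-\beta_t\le(1-(1-\theta)^t)F(z)$.
Substituting this into \eqref{ineq:Dual} proves \eqref{ineq:Primal}.
\end{proof}

\subsubsection{Proof of the Main Theorems}\label{subsec:Main}
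\begin{proof}[Proof of Theorem \ref{thm:Packing} for $p\ge2$]
Take $z=x_\circ$ in \eqref{ineq:Primal}.
By Lemmas \ref{lemma:Basic} and \ref{lemma:Load}, we have $F(x_t)\le5\mu+\eps/50\le1$ for all $t$, and
\[
F(x_T)\le F(x_\star)+\eps/10.
\]
By \eqref{eq:Ray} and \eqref{def:Normal}, this implies $\norm{S(w)}_p^{-q}\ge(1-0.4\eps)\lambda_p^{-q}\ge e^{-\eps}\lambda_p^{-q}$.
By Lemmas \ref{lemma:Prox} and \ref{lemma:Step}, each of the $T=O(\Lambda^{3/2}\sqrt{p/\eps})$ outer steps costs $O(\Lambda^3)$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Capacity}]
Let $M_j=A_j^\alpha$ and $p=\min\{1/\alpha,\,2\log(2d)/\eps\}$.
The norms $\norm\cdot_p$ and $\norm\cdot_{1/\alpha}$ coincide if $p=1/\alpha$.
Otherwise they differ by a factor of at most $e^{\eps/2}$, and $1/(1-\alpha)\le q\le2$.
In both cases, the conclusion of Theorem \ref{thm:Packing} gives $I_\alpha(w)\ge C_\alpha-2\eps$.

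It remains to normalize the instance.
In both cases $\norm{M_j}_p^q\le2$, so $\lambda_p^{-q}\ge1/2$.
Also $\lambda_p^{-q}\le n$, because $\Tr[S(w)^p]\ge\sum_jw[j]^p\Tr[M_j^p]\ge n^{1-p}$ for $w\in\Delta_n$.
Hence, for some power of two $N\le4n$, the matrices $N^{1/q}M_j$ are normalized with $W=8n$.

We try all $O(\log(2n))$ values of $N$, stopping each trial at the iteration bound of Theorem \ref{thm:Packing}, and return the best $w$.
Here $\Lambda=O(\log(nd/\eps))$ and $p=O(\Lambda/(\alpha+\eps))$.
Replacing $\eps$ by $\eps/2$ finishes the proof.
\end{proof}

\section{Application to Positive Semidefinite Programs}\label{sec:SDP}
\subsection{Introduction}
The packing SDP and its covering dual have the common value
\begin{equation}\label{def:SDP}
\mathrm{OPT}=\max\{\inner\one x:x\ge0,\ S(x)\le I\}=\min\{\Tr[Y]:Y\ge0,\ \Tr[M_jY]\ge1\ \forall j\}.
\end{equation}
This value is $1/\lambda_\infty$.
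Theorem \ref{thm:Packing} with $p\approx\log(d)/\eps$ solves the packing problem.
Averaging the matrices $S(y_t)^{p-1}$ gives a covering solution that may violate some constraints, and a coarse second stage repairs it.

\subsection{Iteration Rule}
Let $p=\max\{6,\log(d)/\eps\}$ and $b=\min_j\norm{M_j}_p$.
\begin{itemize}
\item Set aside all $j$ with $\norm{M_j}_p>nb/\eps$.
Rescale all matrices by a common factor so that the remaining instance is normalized with $W=(4n^2/\eps)^2$.
\item Run the algorithm of Section \ref{subsec:Rule} on the remaining instance.
Output $x=w/\norm{S(w)}_\infty$.
\item Let $\bar Y=\theta\sum_{t<T}(1-\theta)^{T-1-t}S(y_t)^{p-1}$.
For every original index $j$, let $\zeta[j]=\max\{1-\Tr[M_j\bar Y],0\}$.
\item Obtain $Z$ from Lemma \ref{lemma:Repair} with $\kappa=C\eps$, where $C$ is a sufficiently large universal constant.
Output $Y=\bar Y+Z$.
\end{itemize}
The outputs are then scaled back.
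The repair step is a constant-accuracy packing iteration in the style of \cite{Luby1993,Young2001}.

\begin{lemma}\label{lemma:Repair}
Let $\zeta\ge0$ and $\kappa>0$ satisfy $\inner\zeta x\le\kappa\norm{S(x)}_\infty$ for all $x\ge0$.
In $O(\log(2d)\log(2n))$ iterations, one can find $Z\ge0$ with $\Tr[Z]\le8e\kappa$ and $\Tr[M_jZ]\ge\zeta[j]$ for all $j$.
\end{lemma}
\begin{proof}
Let $m=\max\{2,\log d\}$, and start from $x[j]=1/\norm{M_j}_m$.
Perform $L=\lceil24m\log(2n)\rceil$ rounds.
In each round, form $Z'=(S(x)/\norm{S(x)}_m)^{m-1}$, and multiply $x[j]$ by $2^{1/(2m)}$ for every $j$ with $\Tr[M_jZ']<\zeta[j]/(4\kappa)$.

By Lemma \ref{lemma:Degree} and \eqref{ineq:Major}, a round increases $\Tr[S(x)^m]$ by at most
\[
\frac12\norm{S(x)}_m^{m-1}\frac{\inner\zeta x}{4\kappa}\le\frac18\Tr[S(x)^m].
\]
At the end, therefore, $x[j]\norm{M_j}_m\le\norm{S(x)}_m\le ne^{L/(8m)}$.
Each update adds at least $1/(3m)$ to $\log x[j]$, so coordinate $j$ is updated in at most $3m\log n+3L/8\le L/2$ rounds.
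Finally, $\Tr[Z']\le d^{1/m}\le e$.
Take $Z$ to be $8\kappa$ times the average of the matrices $Z'$.
\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:SDP}
For all nonzero positive semi-definite $M_1,\dots,M_n$, a deterministic algorithm finds feasible points $x$ and $Y$ of \eqref{def:SDP} with
\[
\inner\one x\ge(1-\eps)\mathrm{OPT},\qquad\Tr[Y]\le(1+\eps)\mathrm{OPT},
\]
in $O(\eps^{-1}\log^6(nd/\eps))$ iterations.
\end{theorem}
\begin{proof}
It suffices to obtain relative errors $O(\eps)$ for all sufficiently small $\eps$.

\emph{Packing solution.}
Since $x[j]\norm{M_j}_p\le\norm{S(x)}_p$ for $x\ge0$, we have $b/n\le\lambda_p\le b$.
For the same reason,
\begin{equation}\label{ineq:Aside}
\sum_{j\text{ set aside}}x[j]\le\frac{\eps}{b}\norm{S(x)}_p\qquad\text{for all }x\ge0.
\end{equation}
So setting these indices aside increases $\lambda_p$ by a factor of at most $1/(1-\eps)$.

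The bounds $b/n\le\lambda_p\le b$ also hold for the remaining instance.
Hence one of $O(\log(2n))$ scale factors normalizes it, and then $1\le b\le4n$, which justifies the choice of $W$.
We try all these factors with a fixed iteration budget and keep the best feasible outputs.
Since $\norm\cdot_\infty\le\norm\cdot_p\le e^\eps\norm\cdot_\infty$, Theorem \ref{thm:Packing} gives $\inner\one x\ge(1-O(\eps))\mathrm{OPT}$ and the stated iteration count.

\emph{Covering solution.}
Work with the normalized instance, for which $\mathrm{OPT}\ge1/\lambda_p\ge1/4$.
Let $\bar G[j]=\Tr[M_j\bar Y]$.
The weights defining $\bar Y$ sum to a number in $[1-\eps/100,1]$.
Hence $g_T\le q(\bar G-(1-\eps/100)\one)$, and convexity gives $\Tr[\bar Y^q]\le\beta_T$.
By \eqref{ineq:Dual} and Lemma \ref{lemma:Load}(a), every $z\in\mathcal Z$ with $\norm{S(z)}_p\le2$ satisfies
\begin{equation}\label{ineq:Cover}
F(x_\star)\le q\inner{\bar G-\one}{z}-\Tr[\bar Y^q]+O(\eps).
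\end{equation}

First take $z=\sigma\one$.
Since $q\inner{\bar G}{\sigma\one}\le\eps\lVert\bar Y\rVert_q$, we get
$\lVert\bar Y\rVert_q^q\le\lambda_p^{-q}+\eps\lVert\bar Y\rVert_q+O(\eps)$.
Therefore
\[
\Tr[\bar Y]\le d^{1/p}\lVert\bar Y\rVert_q\le(1+O(\eps))/\lambda_p\le(1+O(\eps))\mathrm{OPT}.
\]

Next take $z=x_\circ+u$, where $u\ge0$ and $\norm{S(u)}_p\le1/4$.
This choice is admissible by Lemma \ref{lemma:Basic}, because $p^{1/(p-1)}\le3/2$ for $p\ge6$.
The trace form of Young's inequality gives $q\inner{\bar G-\one}{x_\circ}-\Tr[\bar Y^q]\le F(x_\circ)$.
So \eqref{ineq:Cover} yields $\inner{\one-\bar G}{u}\le O(\eps)$.

Restrict $u$ to the support of $\zeta$ and rescale it.
For the indices set aside, use $\zeta\le\one$ and \eqref{ineq:Aside}.
We obtain $\inner\zeta u\le C\eps\norm{S(u)}_\infty$ for all $u\ge0$ in the original index set.
By Lemma \ref{lemma:Repair}, the matrix $\bar Y+Z$ is feasible and has trace at most $(1+O(\eps))\mathrm{OPT}$.
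\end{proof}

If the $M_j$ are diagonal, an iteration consists of two sparse matrix-vector products and coordinate-wise operations.
This gives the depth and work bounds for LPs stated in the introduction.

\appendix
\section{Proofs for $p<2$}\label{sec:SmallP}
In this appendix, $1<p<2$ and $H(x)\coloneqq\nabla^2F(x)$.
All points $x_t$ and $y_t$ are convex combinations of points of $\mathcal Z$, so they lie in $\mathcal Z$.

\begin{lemma}\label{lemma:SmallP}
\begin{enumerate}
\item[(a)] If $x\ge ay$ with $y>0$ and $a\in(0,1]$, then $H(x)\le H(y)/a$.
\item[(b)] The guard satisfies $\nabla h\ge\one$ and $\nabla^2h(v)=H(x_0+\theta v)\le\Diag(\nabla h(v)/v)$.
Hence it has degree at most $2$.
\item[(c)] $\nabla F(y)\ge-2\Lambda\one$ for all $y\in\mathcal Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $t^{p-1}$ is a positive multiple of $\int_0^\infty(s^{-1}-(t+s)^{-1})s^{p-1}\,\mathrm ds$.
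It is operator monotone and operator concave \cite[Chapter V]{Bhatia1997}.
Hence each coordinate of $\nabla F$ is non-decreasing and concave, and $H(x)$ has nonnegative entries.

With $\Omega=S(\omega)$, the form $\inner\omega{H(x)\omega}$ is a positive multiple of
\[
\int_0^\infty\Tr\bigl[\Omega(S(x)+sI)^{-1}\Omega(S(x)+sI)^{-1}\bigr]s^{p-1}\,\mathrm ds.
\]
This expression is non-increasing in $x$ and homogeneous of degree $p-2\in(-1,0)$, which proves (a).

A symmetric matrix $H$ with nonnegative entries satisfies $H\le\Diag((Hv)/v)$ for every $v>0$.
By the concavity of the coordinates of $\nabla F$,
\[
\nabla h(v)=\one+\theta^{-1}\bigl(\nabla F(x_0+\theta v)-\nabla F(x_0)\bigr)\ge\one+H(x_0+\theta v)v.
\]
This proves (b).

For (c), optimality gives $G(x_\star)\ge\one$.
Since $y\ge\sigma x_\star$, we have $G(y)\ge\sigma^{p-1}\one$.
Finally, $q(\sigma^{p-1}-1)\ge-p\Lambda$.
\end{proof}

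\begin{proof}[Proof of Lemma \ref{lemma:OneStep} for $p<2$]
By \eqref{eq:Tangent}, it suffices to show that $B_F(x_{t+1}\Vert y_t)\le\mu J(z_t,z_{t+1})$.
Let $\bar v$ be as in Lemma \ref{lemma:Strong}, and put $a(\tau)=\max\{\sigma,\min\{\tau,1-\tau\}\}$.
Then $(1-\tau)z_t+\tau z_{t+1}\ge a(\tau)\bar v$ for $\tau\in[0,1]$.
Also $(1-\theta)x_t\ge(1-\theta)^Tx_0\ge x_0/10$.
Hence
\[
(1-\tau)y_t+\tau x_{t+1}\ge\frac{a(\tau)}{10}(x_0+\theta\bar v).
\]
Since $x_{t+1}-y_t=\theta(z_{t+1}-z_t)$, Lemmas \ref{lemma:SmallP} and \ref{lemma:Strong} give
\[
B_F(x_{t+1}\Vert y_t)\le10\theta^2\norm{z_{t+1}-z_t}_{\bar v}^2\int_0^1\frac{1-\tau}{a(\tau)}\,\mathrm d\tau
\le600\Lambda(1+\Lambda)\theta^2J(z_t,z_{t+1}).
\]
The right-hand side is at most $\mu J(z_t,z_{t+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Packing} for $p<2$]
Consider a run with $F(x_0)\le0$.
Put $\Gamma=F(x_0)-F(x_\circ)$ and $\omega=x_\circ-x_0$.
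We first bound $r(x_\circ)$.

The segment from $x_\circ$ to $x_0$ lies below $x_0+x_\circ$.
By the optimality of $x_\circ$ and Lemma \ref{lemma:SmallP}(a),
\[
\Gamma\ge B_F(x_0\Vert x_\circ)\ge\tfrac12\inner\omega{H(x_0+x_\circ)\omega}.
\]
For $\tau\in[0,1]$, let $y=x_0+\tau x_\circ$.
Then $x_\circ=(y+\omega)/(1+\tau)$ and $y\ge\max\{\tau,\sigma/2\}(x_0+x_\circ)$.
By homogeneity and Lemma \ref{lemma:Basic}(b), $\inner y{H(y)y}=p\beta(y)\le2(2e)^2<60$.
Therefore
\[
\inner{x_\circ}{H(y)x_\circ}\le120+\frac{4\Gamma}{\max\{\tau,\sigma/2\}}.
\]
Since $h$ is increasing, it follows that
\[
r(x_\circ)\le h(x_\circ)=\inner\one{x_\circ}+\frac1{\theta^2}\int_0^\theta(\theta-\tau)\inner{x_\circ}{H(x_0+\tau x_\circ)x_\circ}\,\mathrm d\tau\le62+\frac{5\Lambda\Gamma}\theta.
\]

Now \eqref{ineq:Primal} and the choices of $\theta$, $\mu$, and $T$ give
\[
F(x_T)-F(x_\circ)\le\bigl(e^{-2}+3300\Lambda^3\theta\bigr)\Gamma+62\mu+\frac\eps{50}\le\frac\Gamma2+\frac\eps{40}.
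\]
Since $\Gamma\le-F(x_\circ)$ and $F(x_\circ)\le-1/5$, we have $F(x_T)\le0$.
So the same argument applies to the next run.

Initially $\Gamma\le1/2$.
After $\lceil\log_2(20/\eps)\rceil$ runs, $F(x_T)\le F(x_\star)+\eps/10$, and the accuracy claim follows as for $p\ge2$.
By Lemmas \ref{lemma:SmallP}(c) and \ref{lemma:Prox}, each outer step costs $O(\Lambda^2)$ iterations.
There are $O(\Lambda^4/\sqrt\eps)$ outer steps in total.
\end{proof}

\end{document}
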